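# Truncated Hilbert Transform: Pointwise Convergence of the Extrapolation Procedure and a Carleson Inequality for Bounded Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

You proposed an alternating iteration that extends a function and its finite Hilbert transform from a set where both are known. We ask whether the iterates converge pointwise. For every measurable data set of positive but not full measure, they converge almost everywhere for all functions in the Chebyshev-weighted $L^p$ space exactly when $p\ge4/3$, and in norm exactly when $4/3<p<4$. The main step is a Carleson–Hunt inequality in which the exponentials are replaced by the powers of an arbitrary analytic function bounded by one. This inequality also shows that the Carleman–Goluzin–Krylov formula converges almost everywhere on the circle.

## I. Background and introduction

The finite Hilbert transform (FHT) entered tomography because differentiated backprojection turns the line integrals of an image into its Hilbert transform along a segment [1]. With incomplete projections, one has to invert a truncated Hilbert transform (THT) instead [2]. The $L^2$ theory of these operators is well developed, including spectral representations [3], singular values [4] and stability [5]. The spectrum of the FHT is also known in $L^p$ [6] and in more general spaces [7].

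For $1<p<\infty$, let $L^p_d$ be the $L^p$ space on $(-1,1)$ with measure $dt/(\pi\sqrt{1-t^2})$. The FHT and its left inverse are the principal value integrals

$$F(s)=\mathbf Hf(s)=\frac1\pi\int_{-1}^1\frac{f(t)}{s-t}\,dt,\qquad \mathbf H^{-1}F(t)=\frac1\pi\int_{-1}^1\frac{F(s)}{s-t}\frac{\sqrt{1-t^2}}{\sqrt{1-s^2}}\,ds.\tag{1.1}$$

You [8] proved that $f$ is determined once $f$ and $F$ are known on a common interval. To compute it, he adapted band-limited extrapolation [9]. Suppose $f$ is known on $E_1$ and $F$ on $E_2$. Extend $F|_{E_2}$ by a guess to a function $F^{(0)}$, and set

$$f^{(k)}=\begin{cases}f&\text{on }E_1\\ \mathbf H^{-1}F^{(k)}&\text{elsewhere,}\end{cases}\qquad F^{(k+1)}=\begin{cases}F&\text{on }E_2\\ \mathbf Hf^{(k)}&\text{elsewhere.}\end{cases}\tag{1.2}$$

Convergence in $L^2_d$ was left open in [8], and follows from a standard argument (Proposition 2). The experiments in [8], however, compare graphs, which raises a different question: does $f^{(k)}(t)$ tend to $f(t)$? We study this when both functions are known on the same set, $E_1=E_2=E$, and we allow $E$ to be any measurable set.

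The closest earlier work concerns the Carleman–Goluzin–Krylov formula [10], which recovers a Hardy function from part of its boundary values. Patil [11] proved its convergence in $H^p$. Rates and pointwise results are known for an arc and sufficiently smooth functions [12, 13]. For both this formula and (1.2), pointwise convergence leads to a maximal operator of Carleson–Hunt type [14, 15] whose phase is the conjugate function of an indicator function. Such a phase can be unbounded on every arc, so the extensions of Carleson's theorem in [16–18] do not apply to it.

In this paper, we prove the Carleson–Hunt inequality for the powers of any function in the unit ball of $H^\infty$, with a uniform constant (Theorem 1). It gives almost everywhere convergence of the Carleman–Goluzin–Krylov formula for every set of positive measure and every function in $H^p$, $p>1$. We then show that (1.2) converges almost everywhere for $p\ge4/3$ and in norm for $4/3<p<4$ (Theorem 2). Neither range can be enlarged, for any $E$ (Theorem 3). To our knowledge these results are new, and those on (1.2) are new even for an interval.

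The proof of Theorem 1 borrows several ideas. The approximating polynomials at successive thresholds come from Carleson [14], and the form of the distribution estimate from Hunt [15]. We build the polynomials by matching pursuit [19] along a Brownian path, and represent the Riesz projection by holomorphic martingales as in [20]. A recent short proof of the classical theorem [21] also argues pointwise outside exceptional sets.

## II. A maximal inequality for the powers of a bounded analytic function

Let $\mathbb D$ be the unit disk, $\mathbb T$ its boundary and $m$ normalized arc length. Write $P_zh$ for the Poisson integral of $h$ at $z$, so that $P_0h$ is the mean of $h$. Let $\Pi$ be the Riesz projection onto the frequencies $n\ge0$. Then $S=2\Pi-I-P_0$ is the Fourier multiplier $\operatorname{sign}(n)$. We write $\mathcal Mh$ for the Hardy–Littlewood maximal function, $h^\#$ for the sharp maximal function, and $A_p$ for the Muckenhoupt class.

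**Proposition 1** (Known facts). *Let $1<p<\infty$ and $v\in A_p$.*

1. *Every function in the unit ball of $H^\infty$ is a pointwise limit in $\mathbb D$ of nonconstant finite Blaschke products.*
2. *For some $q>1$, the map $h\mapsto(\mathcal M|h|^q)^{1/q}$ is bounded on $L^p(v)$.*
3. *$\|h\|_{L^p(v)}\le C\big\|h^\#+\|h\|_1\big\|_{L^p(v)}$ for $h\in L^1(\mathbb T)$.*
4. *A sublinear operator that satisfies $L^q$ bounds on indicator functions for all $1<q<\infty$ satisfies an $L^p$ bound on simple functions, depending only on those bounds and $p$.*

*In 2 and 3, $q$ and the constants depend only on $p$ and a bound for the $A_p$ constant of $v$.*

**Proof.** These are theorems of Carathéodory, Muckenhoupt, Fefferman–Stein (in weighted form) and Stein–Weiss; see [22–24]. □

**Theorem 1.** *Let $b\in H^\infty$ with $|b|\le1$, let $1<p<\infty$ and $v\in A_p$. Then*

$$\Big\|\sup_{n\ge0}|\Pi(\bar b^{\,n}g)|\Big\|_{L^p(v)}\le C\|g\|_{L^p(v)},\tag{2.1}$$

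*where $C$ depends only on $p$ and a bound for the $A_p$ constant of $v$.*

The case $b(z)=z$, $v=1$ is the Carleson–Hunt theorem, which our proof does not use.

Let $Z_t$ be planar Brownian motion from $0$, with filtration $\mathcal F_t$, stopped at its exit time $T$ from $\mathbb D$. The point $Z_T$ has distribution $m$. In this section $s$ and $t$ denote times. For a continuous local martingale

$$X_t=X_0+\int_0^tA\,dZ+\int_0^tB\,d\bar Z,\qquad\text{put}\qquad X_t^+=\int_0^tA\,dZ .$$

The map $X\mapsto X^+$ is linear. If $X_t=P_{Z_t}h$, Itô's formula gives $X^+_t=\Pi h(Z_t)-\Pi h(0)$. We abbreviate $X_t-X_s$ to $[X]_s^t$.

**Lemma 1** (Exponential estimate). *Let $\beta\le T$ be a stopping time, $a>0$ and $Q\ge2$. Given $\mathcal F_\beta$, with probability at least $1-1/Q$ the following holds for all $t\in[\beta,T]$:*

$$\max_{\beta\le s\le t}|[X]_\beta^s|\le a\quad\Longrightarrow\quad|[X^+]_\beta^t|\le9a\log Q.$$

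**Proof.** Let $\rho=T\wedge\inf\{t\ge\beta:|[X]_\beta^t|>a\}$. For a stopping time $\tau\in[\beta,\rho]$, the Itô isometry gives

$$\mathbb E\big(|[X^+]_\tau^\rho|^2\mid\mathcal F_\tau\big)\le\mathbb E\big(|[X]_\tau^\rho|^2\mid\mathcal F_\tau\big)\le4a^2.$$

By Doob's inequality, $X^+$ moves a distance $4a$ from $X^+_\tau$ by time $\rho$ with conditional probability at most $1/4$. By continuity and iteration, it moves a distance $4ja$ from $X_\beta^+$ by time $\rho$ with probability at most $4^{-j}$. Take $j=\lceil\log_4Q\rceil$. □

**Lemma 2** (Main estimate). *Let $\Theta$ be a nonconstant finite Blaschke product, and let $g$ be a trigonometric polynomial with $|g|\le1$ and $\eta=\|g\|_1>0$. Put $u_n=\Pi(\bar\Theta^ng)$ and $\Delta=\max_{0\le n\le N}|u_n-u_n(0)|$. Then, with an absolute constant,*

$$\int_{\mathbb T}\Delta\,dm\le C\eta\log^2(2/\eta).\tag{2.2}$$

**Proof.** We show that for $0<\sigma\le2$ and $R\ge\max(2,1/\sigma)$,

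$$m\{\Delta>C\sigma\log R\}\le C/R+\mathbb P\Big(\sup_tP_{Z_t}|g|\ge\sigma\Big).\tag{2.3}$$

The last probability is at most $\eta/\sigma$, and it vanishes for $\sigma=2$. To get (2.2), integrate (2.3) first over $\eta\le\sigma\le2$ with $R=2/\eta$, and then over $R\ge2/\eta$ with $\sigma=2$.

All frequencies $n,\xi$ below belong to $\{0,\dots,N\}$. Write $w^{[l]}=w^l$ for $l\ge0$ and $w^{[l]}=\bar w^{|l|}$ for $l<0$, with $0^0=1$. Put

$$W_t=\Theta(Z_t),\qquad M_t^n=P_{Z_t}(g\bar\Theta^n),\qquad\sigma_k=2^{-k}\sigma,\qquad R_k=2^kR.$$

Note that $P_{Z_t}(\Theta^l)=W_t^{[l]}$. Let $k_*\ge1$ be the first index with $R_{k_*}>N$.

*Step 1: selection of frequencies.* For each level $k=0,\dots,k_*$, run the following procedure, starting with $q=0$. As soon as, at a time $\beta<T$, some $\xi$ satisfies

$$|P_{Z_\beta}((g-q)\bar\Theta^\xi)|\ge\sigma_k,$$

take the smallest such $\xi$. Let $c$ have modulus $\sigma_k$ and the same argument as this Poisson integral, and replace $q$ by $q+c\Theta^\xi$. We call $(\beta,\xi,c)$ an *update*. Several updates may occur at the same time.

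Since $|\Theta|=1$ on $\mathbb T$, an update lowers $P_{Z_\beta}|g-q|^2$ by at least $\sigma_k^2$. Between updates this quantity is a bounded martingale. The expected number of updates of level $k$ is therefore at most $\sigma_k^{-2}\le R_k^2$. By construction,

$$\Big|M_t^n-\sum_{\text{level }k,\ \beta\le t}c\,W_t^{[\xi-n]}\Big|\le\sigma_k\qquad\text{for all $n$ and }t<T.\tag{2.4}$$

Let $\mathcal U_k$ be the collection of updates of levels at most $k$, so that $\mathbb E\,\#\mathcal U_k\le2R_k^2$. Updates occur at stopping times. Hence, if each member of $\mathcal U_k$ is assigned an exceptional event of conditional probability at most $\epsilon$, the union of these events has probability at most $2R_k^2\epsilon$.

Let $\mathcal G$ be the event that $\mathcal U_0$ is empty and $\#\mathcal U_k\le R_k^3$ for all $k$. The probability of its complement is bounded by the right side of (2.3).

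*Step 2: decomposition.* An update in $\mathcal U_k$ is said to *$k$-capture* $n$ if

$$|W_\beta|^{|\xi-n|}\ge R_k^{-6}.$$

For $k<k_*$, let $\tau_k=\tau_k(n)$ be the first time at which $n$ is $k$-captured, or $T$ if it never is. Set $\tau_{k_*}=0$. On $\mathcal G$ we have $0=\tau_{k_*}\le\dots\le\tau_0=T$. Define the continuous local martingales

$$Y_t^{k,n}=\sum_{\text{level }k,\ \beta\le t}c\,\big(W_t^{[\xi-n]}-W_\beta^{[\xi-n]}\big).$$

Then $(Y^{k,n})^+$ is the same sum restricted to $\xi>n$. Telescoping gives, on $\mathcal G$,

$$u_n(Z_T)-u_n(0)=\sum_{k=1}^{k_*}\big[(M^n-Y^{k-1,n})^+\big]_{\tau_k}^{\tau_{k-1}}+\sum_{k=1}^{k_*-1}(Y^{k,n}-Y^{k-1,n})^+_{\tau_k}.\tag{2.5}$$

Fix $k\ge1$ and write $r=R_k$, $\delta=\sigma_k$, so that $1/r\le\delta\le1$. We show that on $\mathcal G$, outside an event of probability $C/r$, the $k$-th term of each sum is at most $C\delta\log r$ in modulus, simultaneously for all $n$. Summing over $k$ then proves (2.3).

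*Step 3: the first sum.* Put $X^n=M^n-Y^{k-1,n}$. For $t<\tau_{k-1}$, (2.4) and the absence of capture give, on $\mathcal G$,

$$|X^n_t|\le\sigma_{k-1}+R_{k-1}^3\sigma_{k-1}R_{k-1}^{-6}\le4\delta.$$

It therefore suffices to establish, with $\beta=\tau_k(n)$ and for all $t\ge\beta$, that

$$\max_{\beta\le s\le t}|[X^n]_\beta^s|\le8\delta\quad\Longrightarrow\quad|[(X^n)^+]_\beta^t|\le C\delta\log r.\tag{2.6}$$

If $k=k_*$, there are at most $r$ frequencies, and Lemma 1 with $\beta=0$, $Q=r^2$ suffices.

Otherwise fix an update of $\mathcal U_k$, with time $\beta$, and condition on $\mathcal F_\beta$. Let $J$ be the interval of frequencies that it $k$-captures. We need (2.6) on $\mathcal G$ for all $n\in J$, outside an event of conditional probability $Cr^{-3}$.

Write $W_\beta=(1-\varepsilon)\alpha$ with $|\alpha|=1$ and $0<\varepsilon\le1$. The diameter $\lambda$ of $J$ satisfies $\lambda\varepsilon\le12\log r\le12r$. The nonnegative martingale $\operatorname{Re}\sqrt{1-\bar\alpha W_s}$, $s\ge\beta$, starts from $\sqrt\varepsilon$ and dominates $\sqrt{|1-\bar\alpha W_s|/2}$. Outside an event of probability $\sqrt2\,r^{-3}$, we thus have $|1-\bar\alpha W_s|\le r^6\varepsilon$ for all $s\ge\beta$. In that case, for $|h|\le1$ and $l=|n-n'|$, Cauchy–Schwarz gives

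$$\big|P_{Z_s}\big(h(\alpha\bar\Theta)^n-h(\alpha\bar\Theta)^{n'}\big)\big|^2\le2\operatorname{Re}\big(1-(\bar\alpha W_s)^l\big)\le2lr^6\varepsilon .$$

Now $\hat X^n_t=\alpha^n[X^n]_\beta^t$ is a linear combination of quantities $P_{Z_s}(h(\alpha\bar\Theta)^n)$ with $s\ge\beta$, where $h$ is $g$ or a power of $\Theta$. The coefficients, times and functions $h$ do not depend on $n$. On $\mathcal G$, the moduli of the coefficients sum to at most $2+4r^3\le5r^3$. Hence

$$\sup_{t\ge\beta}|\hat X_t^n-\hat X_t^{n'}|\le a_j:=25r^72^{-j/2}\qquad\text{if }|n-n'|\le2^{-j}\lambda.\tag{2.7}$$

Bisect the convex hull of $J$ repeatedly, and let $\pi_jn$ be the smallest integer in the piece of generation $j$ containing $n$. Then $\pi_jn=n$ for large $j$. Let $j_0$ be the least integer with $2^{j_0}\ge r^{16}$, so that $a_{j_0}\le25\delta$. Apply Lemma 1 to two families:

- the at most $2r^{16}$ processes $\hat X^{\pi_{j_0}n}$, with $a=33\delta$ and $Q=r^{19}$;
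- for each $j\ge j_0$, the at most $2^{j+1}$ processes $\hat X^{\pi_{j+1}n}-\hat X^{\pi_jn}$, with $a=a_j$ and $Q=4^j$.

The total exceptional probability is at most $Cr^{-3}$. If $n$ and $t$ satisfy the hypothesis of (2.6), then by (2.7) all the processes in the chain leading to $n$ satisfy the hypothesis of Lemma 1. Consequently

$$|[(X^n)^+]_\beta^t|\le C\delta\log r+C\sum_{j\ge j_0}ja_j\le C\delta\log r .$$

*Step 4: the second sum.* Put $V^n=Y^{k,n}-Y^{k-1,n}$. List the updates of these two levels as $(\beta_i,\xi_i,d_i)$, where $d_i=c$ at level $k$ and $d_i=-c$ at level $k-1$. Then $|d_i|\le2\delta$, and (2.4) gives

$$\Big|\sum_{\beta_i\le s}d_iW_s^{[\xi_i-n]}\Big|\le3\delta\qquad\text{for all $n$ and }s<T.\tag{2.8}$$

For each time $\beta$ in this list, let $\ell(\beta)\ge1$ be the least integer with $|W_\beta|^{\ell(\beta)}\le r^{-3}$. If the list has at most $r^3$ entries up to time $\beta$, apply Lemma 1 at $\beta$, with $a=8\delta$ and $Q=r^6$, to all the processes

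$$V^{\xi_i-\ell(\beta)},\qquad\beta_i\le\beta,\quad\xi_i\ge\ell(\beta).\tag{2.9}$$

Their indices are $\mathcal F_\beta$-measurable. The total exceptional probability is at most $2r^2\cdot r^3\cdot r^{-6}=2/r$. The rest of the argument concerns a single path in $\mathcal G$ outside this event.

Fix $n$ and $t<\tau_k(n)$. Then

$$|W_{\beta_i}|^{|\xi_i-n|}<r^{-6}\qquad\text{whenever }\beta_i\le t.\tag{2.10}$$

Thus $(V^n)^+_t$ differs by at most $2\delta$ from

$$D_t^n=\sum_{\beta_i\le t,\ \xi_i>n}d_iW_t^{\xi_i-n}.$$

We may assume that this sum is nonempty. Let $\xi^*$ be its smallest frequency, and let $\beta$ be the last time in the list, up to $t$, at which $|W_\beta|^{\xi^*-n}\le r^{-3}$. By (2.10), the time at which $\xi^*$ entered has this property, so $\beta$ exists and is no earlier than that time.

Set $n^*=\xi^*-\ell(\beta)$. Then $n\le n^*<\xi^*$, and $V^{n^*}$ is one of the processes (2.9). No frequency selected up to time $t$ lies strictly between $n$ and $\xi^*$, so

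$$D_t^n=W_t^{n^*-n}D_t^{n^*},\qquad|D_\beta^{n^*}|\le r^3\cdot2\delta\cdot r^{-3}=2\delta.\tag{2.11}$$

If $\beta<\beta_i\le t$, the choice of $\beta$ gives $|W_{\beta_i}|^{n^*-n}>r^{-3}$. Together with (2.10), this yields $|W_{\beta_i}|^{|\xi_i-n^*|}\le r^{-3}$. The constants $d_iW_{\beta_i}^{[\xi_i-n^*]}$ from these later updates therefore have total modulus at most $2\delta$.

By (2.8), $|[V^{n^*}]_\beta^s|\le3\delta+3\delta+2\delta$ for $s\in[\beta,t]$. Lemma 1 then gives $|[(V^{n^*})^+]_\beta^t|\le C\delta\log r$. This increment differs from $D_t^{n^*}-D_\beta^{n^*}$ by at most $2\delta$, so (2.11) implies $|(V^n)^+_t|\le C\delta\log r$. Finally let $t\uparrow\tau_k$; if $\tau_k=0$, the term in question vanishes. □

**Proof of Theorem 1.** First we extend (2.2). Fejér means extend it to all measurable $g$ with $|g|\le1$. If Blaschke products $\Theta_j$ converge to $b$ in $\mathbb D$, then $\Pi(\bar\Theta_j^ng)\to\Pi(\bar b^ng)$ in $L^2$. Indeed, these contractions annihilate $(H^2)^\perp$ and multiply the Cauchy kernel at $z$ by $\overline{\Theta_j(z)}^n$. Thus (2.2) holds with $u_n=\Pi(\bar b^ng)$.

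Splitting a harmonic function into analytic and antianalytic parts is conformally invariant up to constants. Composing with an automorphism of $\mathbb D$ therefore gives, for $|g|\le1$ and $0<\epsilon<1$,

$$P_z\Big(\max_{n\le N}|u_n-u_n(z)|\Big)\le C_\epsilon(P_z|g|)^{1-\epsilon},\qquad z\in\mathbb D.$$

Put $\mathcal Cg=\max_{n\le N}|u_n|$. For every arc there is a point $z$ such that averages over the arc are dominated by $CP_z$, and $P_z|g|\le C\mathcal Mg$ on the arc. Since also $|u_n(0)|\le\|g\|_1$, we obtain

$$(\mathcal Cg)^\#+\|\mathcal Cg\|_1\le C_\epsilon(\mathcal Mg)^{1-\epsilon}.$$

Take $g=1_B$ and $p(1-\epsilon)>1$. Proposition 1(3) gives $\|\mathcal C1_B\|_p^p\le C_pm(B)$. By Proposition 1(4) and density, $\mathcal C$ is bounded on every $L^q$, $1<q<\infty$, uniformly in $b$ and $N$.

In particular, $\int\Delta\,dm\le C_q\|g\|_q$ for all $g\in L^q$. The same conformal argument now gives

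$$(\mathcal Cg)^\#+\|\mathcal Cg\|_1\le C_q(\mathcal M|g|^q)^{1/q}.$$

Parts 2 and 3 of Proposition 1 give (2.1) as $N\to\infty$. □

**Corollary 1** (Carleman–Goluzin–Krylov formula). *Let $E\subset\mathbb T$ have positive measure. Let $\varphi\in H^\infty$ satisfy $|\varphi|>1$ in $\mathbb D$ and $|\varphi|=1$ almost everywhere on $\mathbb T\setminus E$; for example, $\varphi=\exp(1_E+S1_E)$. If $G\in H^p$, $1<p<\infty$, then*

$$G_n=\varphi^{-n}\,\Pi(\varphi^n1_EG)\longrightarrow G\quad\text{almost everywhere on }\mathbb T,\tag{2.12}$$

*and $\|\sup_n|G_n-G|\|_p\le C_p\|G\|_p$, with $C_p$ independent of $E$ and $\varphi$.*

**Proof.** Put $b=1/\varphi$. Since $\varphi=\bar b$ off $E$, we have $G-G_n=b^n\Pi(\bar b^n1_{\mathbb T\setminus E}G)$, and Theorem 1 gives the bound. For a trigonometric polynomial $g$, $\Pi(\bar b^ng)\to0$ uniformly, because each Taylor coefficient of $b^n$ tends to zero. By (2.1) and density, $\Pi(\bar b^ng)\to0$ almost everywhere for all $g\in L^p$. □

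## III. Convergence of the extrapolation procedure

Substitute $t=\cos\theta$, $0<\theta<\pi$. Extend $f$ to an odd function of $\theta$ and $F$ to an even one, and regard subsets of $(-1,1)$ as symmetric subsets of $\mathbb T$. The norm of $L^p_d$ becomes that of $L^p(\mathbb T)$, and (1.1) becomes

$$\mathbf H=iS,\qquad\mathbf H^{-1}=-iS.$$

In particular $F+if\in H^p$. Thus (2.12) is an explicit inversion formula for the THT that converges almost everywhere for every $p>1$.

**Proposition 2.** *If $E_1\cap E_2$ has positive measure and $f,F^{(0)}\in L^2_d$, then $f^{(k)}\to f$ and $F^{(k)}\to F$ in $L^2_d$.*

**Proof.** This is von Neumann's argument for alternating projections. Let $\chi_j$ be the indicator of the complement of $E_j$. One step of (1.2) applies the positive contraction $\chi_1S\chi_2S\chi_1$ to $f^{(k)}-f$. Its powers converge strongly to the projection onto its fixed vectors.

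A fixed vector $h$ satisfies $\|\chi_2S\chi_1h\|_2=\|h\|_2$, so $h=0$ on $E_1$ and $Sh=0$ on $E_2$. Then $h+Sh\in H^2$ and $h-Sh\in\overline{H^2}$ both vanish on a set of positive measure. Hence $h=0$. □

From now on $E_1=E_2=E$ and $0<|E|<2$. Define

$$U=\mathbb T\setminus E,\qquad\chi=1_U,\qquad\mu=m(U),\qquad\psi=-iS\chi,\qquad\mathbf A=\chi S\chi.$$

Here $\psi$ is the conjugate function of $\chi$, and it is real and odd. Functions on $U$ are extended by zero. With the even initial error $g=F^{(0)}-F$, (1.2) gives

$$F^{(k)}-F=\mathbf A^{2k}g,\qquad f^{(k)}-f=-i\mathbf A^{2k+1}g.\tag{3.1}$$

We compute the resolvent of $\mathbf A$ by the classical factorization method, as in [3, 6]. For $\kappa=x+iy$, put

$$\Gamma_\kappa g=\chi e^{i\kappa\psi}\big(S-\tanh(\mu\kappa)P_0\big)(e^{-i\kappa\psi}g),\qquad\Gamma^*_yg=\sup_{x\in\mathbb R}|\Gamma_{x+iy}g|.$$

**Lemma 3** (Formula for the iterates). *Let $1<p<\infty$ and $p'=p/(p-1)$. In the strip $|y|<\pi/\max(p,p')$, $\Gamma_\kappa$ is an analytic family of bounded operators on $L^p(U)$. On each smaller closed strip,*

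$$\|\Gamma_y^*g\|_p\le C\|g\|_p,\tag{3.2}$$

*with $C$ independent of $U$. For a contour in the strip that winds once around $0$,*

$$\mathbf A^kg=\frac1{2\pi i}\oint\coth^k\kappa\,\big(g\coth\kappa+\Gamma_\kappa g\big)\,d\kappa.\tag{3.3}$$

**Proof.** The function $\Omega=\chi+i\psi$ extends analytically to $\mathbb D$, with $0<\operatorname{Re}\Omega<1$ and $\Omega(0)=\mu$. For real $s$ with $|s|<\pi$, the function $e^{-is(\Omega-1/2)}$ has modulus $e^{s\psi}$ and argument at most $|s|/2$ in absolute value. Its real part is a positive harmonic function, so

$$P_z(e^{s\psi})\le e^{s\psi(z)}/\cos(s/2).\tag{3.4}$$

Taking $s=-py$ and $s=p'y$ shows that $v=e^{-py\psi}$ belongs to $A_p$, with a bound independent of $U$.

Apply Theorem 1 with this weight, the function $e^{y\psi}g$, and $b=\exp(2^{-j}(\Omega-1))$. On $U$ we have $\bar b^{\,n}=e^{-in2^{-j}\psi}$. Since $S=2\Pi-I-P_0$ and $\tanh(\mu\kappa)$ is bounded, letting $j\to\infty$ proves (3.2) for the supremum over dyadic rationals $x\ge0$. The identity $\overline{Sh}=-S\bar h$ covers $x<0$.

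By continuity in $x$, the operators $\Gamma_\kappa$ are locally uniformly bounded. Testing against functions supported where $\psi$ is bounded shows that they are analytic. We use the version of $\Gamma_\kappa g$ that is analytic in $\kappa$ at almost every point, and (3.2) follows.

For (3.3), it suffices to treat bounded $g$ and a small circle. Put $q=e^{-i\kappa\psi}g$ and

$$\Phi_\pm=e^{\kappa(\pm\chi+i\psi)}\big(\pm q+Sq-\tanh(\mu\kappa)P_0q\big).$$

For small $\kappa$, both factors of $\Phi_+$ lie in $H^4$ and both factors of $\Phi_-$ lie in $\overline{H^4}$. Thus $P_0\Phi_\pm=\pm P_0q/\cosh(\mu\kappa)$. Since these means are opposite, $h=(\Phi_+-\Phi_-)/2$ satisfies $Sh=(\Phi_++\Phi_-)/2$. Off $U$ we have $h=0$, and on $U$,

$$h=g\cosh\kappa+\Gamma_\kappa g\,\sinh\kappa,\qquad\mathbf Ah=g\sinh\kappa+\Gamma_\kappa g\,\cosh\kappa.$$

Hence $(\coth\kappa-\mathbf A)^{-1}g=\sinh^2\kappa\,(g\coth\kappa+\Gamma_\kappa g)$. Substitute $\zeta=\coth\kappa$ in Cauchy's formula

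$$\mathbf A^k=\frac1{2\pi i}\oint\zeta^k(\zeta-\mathbf A)^{-1}d\zeta.$$

The sign in $d\zeta=-d\kappa/\sinh^2\kappa$ cancels the reversal of orientation, and (3.3) follows. □

**Comparison with an arc.** Let $U_0=\{|\theta|<\pi\mu\}$, with corresponding functions $\Omega_0$ and

$$\psi_0(\theta)=\frac1\pi\log\left|\frac{\sin((\theta+\pi\mu)/2)}{\sin((\theta-\pi\mu)/2)}\right|.\tag{3.5}$$

The function $\Omega_0$ maps $\mathbb D$ conformally onto the strip $0<\operatorname{Re}w<1$. Therefore $\Theta=\Omega_0^{-1}\circ\Omega$ is inner and vanishes at $0$. Composition with $\Theta$ preserves $m$ and commutes with $S$, as one checks on the exponentials. Moreover,

$$U=\Theta^{-1}(U_0),\qquad\psi=\psi_0\circ\Theta.$$

Differentiating (3.5) gives $\psi_0'\ge(2\pi)^{-1}\sin(\pi\mu)\,e^{\pi|\psi_0|}$ on $U_0$. Hence, for Borel sets $J\subset\mathbb R$,

$$m\big(U\cap\{\psi\in J\}\big)\le\frac1{\sin\pi\mu}\int_Je^{-\pi|s|}\,ds.\tag{3.6}$$

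**Theorem 2.** *Let $E\subset(-1,1)$ be measurable with $0<|E|<2$, and let $f,F^{(0)}\in L^p_d$.*

1. *If $4/3<p<4$, then $f^{(k)}\to f$ and $F^{(k)}\to F$ in $L^p_d$. With a constant independent of $E$,*
$$\Big\|\sup_k\big(|f^{(k)}-f|+|F^{(k)}-F|\big)\Big\|_{L^p_d}\le C_p\|F^{(0)}-F\|_{L^p_d}.\tag{3.7}$$
2. *If $p\ge4/3$, then $f^{(k)}\to f$ and $F^{(k)}\to F$ almost everywhere.*

**Proof.** *The open range.* Let $4/3<p<4$ and choose $\pi/4<y_0<\pi/\max(p,p')$. For $k\ge1$, use in (3.3) the boundary of the rectangle

$$|x|\le1+\tfrac12\log k,\qquad|y|\le y_0.\tag{3.8}$$

We have

$$|\coth\kappa|^2=\frac{\cosh2x+\cos2y}{\cosh2x-\cos2y}.$$

On the vertical sides, $|\coth\kappa|\le1+1/k$. On the horizontal sides, $\cos2y_0<0$ gives $|\coth\kappa|^k\le\exp(-cke^{-2|x|})$ with $c>0$. The integral of this bound over those sides is bounded independently of $k$. Therefore

$$\sup_k|\mathbf A^kg|\le C\Big(|g|+\Gamma_{y_0}^*g+\Gamma^*_{-y_0}g+\int_{-y_0}^{y_0}\Gamma_y^*g\,dy\Big).\tag{3.9}$$

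By (3.2), the left side has $L^p$ norm at most $C_p\|g\|_p$. This proves (3.7).

The proof of Proposition 2 shows that the self-adjoint operator $I-\mathbf A^2$ is injective on $L^2(U)$, so its range is dense. For $g$ in that range, the spectral theorem gives $\|\mathbf A^kg\|_2=O(1/k)$. Then $\sum_k|\mathbf A^kg|^2$ is integrable, and $\mathbf A^kg\to0$ almost everywhere. The maximal inequality extends this first to $L^2(U)$ and then to every $L^p(U)$ with $p>4/3$. Dominated convergence completes part 1.

*The endpoint $p=4/3$.* For an integer $L\ge1$, let $U_L=U\cap\{|\psi|\le L\}$. These sets exhaust $U$ up to a null set. By density, it suffices to prove

$$\Big\|\sup_{k\ge1}|\mathbf A^kg|\Big\|_{L^{4/3}(U_L)}\le C\|g\|_{4/3},\tag{3.10}$$

where constants may now depend on $L$ and $\mu$.

If $g$ is supported in $U_{L+1}$, the factors $e^{\pm y\psi}$ in $1_{U_L}\Gamma_\kappa g$ are bounded. We can then use (3.9) on $U_L$ with $y_0=\pi/3$, together with the unweighted case of Theorem 1. It remains to treat $g$ supported in $U\setminus U_{L+1}$, for which we need two estimates.

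First, define

$$K_k(s)=\frac1{2\pi i}\oint e^{i\kappa s}\coth^k\kappa\,d\kappa,$$

and define $\tilde K_k(s)$ in the same way with the extra factor $\tanh(\mu\kappa)$. We claim that

$$|K_k(s)|+|\tilde K_k(s)|\le C|s|^{-1/3}e^{\pi|s|/4},\qquad|s|\ge1,\quad k\ge1.\tag{3.11}$$

Use (3.8) with $y_0=\pi/4$. The vertical sides contribute $O(e^{\pi|s|/4}/|s|)$. On a horizontal side, $\coth\kappa=e^{i\vartheta(x)}$ with $\vartheta'=\pm2w$ and $w=1/\cosh2x$. Consider the phase $\phi=k\vartheta+sx$.

Where $2kw\le|s|/2$, we have $|\phi'|\ge|s|/2$, and $\phi'$ is monotone on each half-line. Elsewhere, $|\phi''|$ or $|\phi'''|$ is at least $|s|/2$. This is because $|w'|\ge w$ when $|\tanh2x|\ge1/2$, and $|w''|\ge w$ otherwise. These conditions divide the side into a bounded number of intervals. Van der Corput's lemma [23, Ch. VIII] bounds the integral of $e^{i\phi}$ over any subinterval of these by $C|s|^{-1/3}$. Since $\tanh(\mu\kappa)$ is bounded and has bounded variation on the horizontal lines, (3.11) follows.

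Second, let $B=U\cap\{\psi\in J\}$ with $J\subset\{|s|\ge L+1\}$. We claim that

$$\|S(1_Bg)\|_{L^{4/3}(U_L)}+|P_0(1_Bg)|\le C\,m(B)^{1/4}\|1_Bg\|_{4/3}.\tag{3.12}$$

Let $(e_j)$ be an orthonormal basis of $H^2\ominus\Theta H^2$. By the Wold decomposition, the map $(h_j)\mapsto\sum_je_j\cdot(h_j\circ\Theta)$ is unitary from $\bigoplus_jL^2$ onto $L^2$. It carries the coordinatewise Riesz projection to $\Pi$, and multiplication by a bounded function $\omega$ to multiplication by $\omega\circ\Theta$. Thus $1_{U_L}\Pi1_B$ has the same $L^2$ norm as its counterpart for the arc $U_0$.

For the arc, the two sets are separated by a distance depending only on $L$ and $\mu$. The Hilbert–Schmidt bound therefore gives $\|1_{U_L}S1_B\|_{2\to2}\le Cm(B)^{1/2}$. Marcinkiewicz interpolation with the weak $(1,1)$ bound for $S$ gives the first part of (3.12). The second part is Hölder's inequality.

To finish, we may restrict the supremum in (3.10) to finitely many $k$, and assume by density that $\psi$ is bounded on the support of $g$. Cut $\{|s|\ge L+1\}$ into intervals of length $\epsilon\le1$, with midpoints $s_j$ and corresponding sets $B_j\subset U$. Approximating $e^{-i\kappa\psi}$ by $e^{-i\kappa s_j}$ on $B_j$ in (3.3), we get

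$$\mathbf A^kg=\lim_{\epsilon\to0}\sum_j\Big(K_k(\psi-s_j)\,S(1_{B_j}g)-\tilde K_k(\psi-s_j)\,P_0(1_{B_j}g)\Big)\quad\text{in }L^{4/3}(U_L).$$

By (3.6), $m(B_j)^{1/4}\le C\epsilon^{1/4}e^{-\pi|s_j|/4}$, which cancels the exponential in (3.11). Using (3.12) and Hölder's inequality, the supremum over $k$ of the sum has norm at most

$$C\sum_j|s_j|^{-1/3}\epsilon^{1/4}\|1_{B_j}g\|_{4/3}\le C\Big(\sum_j\epsilon|s_j|^{-4/3}\Big)^{1/4}\|g\|_{4/3}\le C\|g\|_{4/3}.$$

This proves (3.10). □

## IV. Examples and sharpness of the exponents

Some orbits of (1.2) can be computed exactly. Every even $g\in L^p(U)$ occurs as an initial error with the guess zero. To see this, take $F=-g$ on $U$, make $F$ constant on $E$ so that its mean vanishes, and put $f=\mathbf H^{-1}F$.

For $\kappa\ne0$ with $|\operatorname{Im}\kappa|<\pi/p$, (3.4) shows that the functions $e^{\kappa(\pm\chi+i\psi)}$ belong to $H^p$ and $\overline{H^p}$, respectively. Their means are $e^{\pm\mu\kappa}$. Applying $S$ to their difference gives

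$$(\coth\kappa-\mathbf A)(\chi e^{i\kappa\psi})=\frac{\cosh\mu\kappa}{\sinh\kappa}\,\chi.\tag{4.1}$$

**Example 1** ($1<p<4/3$). Choose $0<y<\pi/4$ with $p(\pi-y)<\pi$, and put

$$h=\chi\Big(\cos\big((\pi-y)\mu\big)\,e^{-y\psi}+\cos(y\mu)\,e^{(\pi-y)\psi}\Big)\in L^p(U).$$

Use (4.1) with $\kappa=iy$ and $\kappa=i(y-\pi)$. The right sides cancel, so $\mathbf Ah=-i\cot y\cdot h$.

Let $h_e$ and $h_o$ be the even and odd parts of $h$. Each is a nonzero real-analytic function of $\psi$ on $U$, so by (3.6) each is nonzero almost everywhere on $U$. Since $\mathbf A$ reverses parity, the initial error $g=h_e$ gives

$$F^{(k)}-F=(-1)^k(\cot y)^{2k}h_e,\qquad f^{(k)}-f=(-1)^{k+1}(\cot y)^{2k+1}h_o.$$

Here $\cot y>1$, so both errors grow geometrically at almost every point outside $E$.

**Example 2** ($p>4$). Take $g=\chi$, which means that the guess is wrong by a constant. With $z=\tanh\kappa$, (4.1) gives for small $z$

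$$\sum_{k\ge0}z^{k+1}\mathbf A^k\chi=\frac{\sinh\kappa}{\cosh\mu\kappa}\,\chi e^{i\kappa\psi}.$$

At almost every point, the right side is analytic for $|z|<1$, so the identity holds throughout that disk. At $z=i\tan(\pi/p)$ it is a nonzero multiple of $\chi e^{-\pi\psi/p}$, which is not in $L^p$ by (3.5). Hence

$$\limsup_k\|\mathbf A^k\chi\|_p^{1/k}\ge\cot(\pi/p)>1.$$

Since $\mathbf A$ is bounded, the same holds along odd $k$. These iterates converge almost everywhere, while their $L_d^p$ norms grow geometrically along a subsequence.

**Theorem 3.** *Let $E\subset(-1,1)$ be measurable with $0<|E|<2$, and use the guess zero in (1.2).*

1. *If $1<p<4/3$, there is $f\in L^p_d$ such that $|f^{(k)}|\to\infty$ almost everywhere outside $E$.*
2. *If $1<p\le4/3$ or $4\le p<\infty$, there is $f\in L^p_d$ such that $\sup_k\|f^{(k)}\|_{L^p_d}=\infty$.*

**Proof.** The examples leave only part 2 for $p=4/3$ and $p=4$. Suppose it fails. By (3.1) and the uniform boundedness principle, the odd powers of $\mathbf A$ are uniformly bounded on even functions. Since $\mathbf A$ is bounded and reverses parity, all its powers are uniformly bounded on $L^p(U)$. Composition with $\Theta$ gives the same conclusion for the arc $U_0$.

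On $U_0$, the operator has kernel $\frac i{2\pi}\cot\frac{\theta-\theta'}2$, which differs from $\frac i{\pi(\theta-\theta')}$ by a bounded function. Substitute $\theta=-\pi\mu+x/\Lambda$ and let $\Lambda\to\infty$. The rescaled operators are uniformly bounded. On a fixed compactly supported function, the bounded part of the kernel contributes $O(\Lambda^{-1+1/p})$ in norm. They therefore converge strongly on $L^p(0,\infty)$ to

$$\mathbf A_\infty h(x)=\frac i\pi\int_0^\infty\frac{h(x')}{x-x'}\,dx',$$

and $\mathbf A_\infty$ also has uniformly bounded powers.

We have $\mathrm{p.v.}\int_0^\infty t^{-a}(1-t)^{-1}dt=-\pi\cot\pi a$ for $0<\operatorname{Re}a<1$. Thus the isometry $h\mapsto e^{u/p}h(e^u)$ turns $\mathbf A_\infty$ into the Fourier multiplier $\coth(\pi\omega+i\pi/p)$ on $L^p(\mathbb R)$. For $p=4/3$ and $p=4$, this multiplier is $e^{i\vartheta(\omega)}$ with $\vartheta$ real and $\vartheta'=\pm2\pi/\cosh2\pi\omega$.

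A theorem of Hörmander [25, Theorem 1.14] states that if $\vartheta$ is real and $C^2$, $p\ne2$, and the multipliers $e^{ik\vartheta}$, $k\ge1$, are uniformly bounded on $L^p(\mathbb R)$, then $\vartheta$ is affine. This is a contradiction. □

## V. Discussion and Conclusion

When $f$ and $F$ are known on a common set, Theorems 2 and 3 determine every exponent $1<p<\infty$ for which the extrapolation procedure converges, in norm or almost everywhere. The answer is the same for an interval as for any other measurable set. The two notions of convergence differ at $p=4/3$ and for all $p\ge4$.

The exponents $4/3$ and $4$ reflect Widom's lens-shaped $L^p$ spectrum of the FHT [6], which lies in the closed unit disk exactly when $4/3\le p\le4$. The spectrum alone decides neither the endpoint cases nor pointwise convergence. The explicit formula (2.12) has no such restriction, and it recovers $f$ almost everywhere even in Example 1.

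All our results assume exact data and concern the continuous procedure. If $f$ and $F$ are known on different overlapping sets, as in the simulations of [8], we have proved only convergence in $L^2_d$. The scalar factorization in Lemma 3 is then unavailable, and pointwise convergence in that case remains open.
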